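# A Birthday Law for Safe Squeezing with Complex Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe squeezing certifies that entries of an antisparse representation reach the peak amplitude. For an $m\times n$ dictionary in general position, it eventually leaves at most $m-1$ entries uncertified, and over the reals this count cannot be improved. We ask what is left when the dictionary is complex. For every such dictionary, under a natural law on the observations, we show that the remaining entries are distributed exactly as the shared birthdays of $2m-1$ people with suitably dependent birthdays. This determines their expected number up to an absolute constant and shows that the number concentrates. For Fourier dictionaries it is of order $m^2/n$, and no dictionary in general position does better for exact representations. For Gaussian dictionaries and any observation, we prove a Poisson limit with an explicit mean. In these two families, the whole dictionary is squeezed with high probability when $n\gg m^2$.

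**Index Terms:** antisparse coding, safe squeezing, peak-to-average power ratio, mixed volumes, Lorentzian polynomials.

## I. Introduction

Representations whose coefficients have nearly equal magnitudes are useful whenever hardware limits the peak of a signal. Given a dictionary $\mathbf A$ with $m$ rows and $n$ columns, and an observation $\mathbf y$, they are commonly obtained from
$$
\mathbf x^\star\in\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_\infty. \tag{1}
$$
An entry of $\mathbf x^\star$ is *saturated* if its modulus equals $\|\mathbf x^\star\|_\infty$.

Our starting point is the *safe squeezing* method of Elvira and Herzet [1], later extended to box constraints in [2]. It certifies saturated entries from a sphere known to contain the dual solution. If any $m$ atoms are linearly independent, a small enough sphere leaves at most $m-1$ entries uncertified [1, Theorem 1]. The same bound on the unsaturated entries appears in Fuchs [3] and, for complex dictionaries, in Studer *et al.* [4]. To our knowledge, it is the best general count available. Over the reals, it is attained by the exact representation ($\lambda\to0$) of almost every $\mathbf y$.

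The analysis of [1] is real-valued, whereas multi-carrier and multi-antenna transmitters use complex dictionaries [5], [6]. There, a representation with no unsaturated entry is a constant-envelope signal. We therefore ask: *how many atoms escape safe squeezing over $\mathbb C$, and when does none escape?*

We show that the typical count is of order $m^2/n$ for balanced dictionaries, for the same reason as in the birthday problem. The boundary of the set of representable observations has $2m-1$ real dimensions, which are shared out among the atoms. A complex coefficient is unsaturated when its atom receives two of them. We turn this description into an identity between distributions, valid for every dictionary in general position. Matching upper and lower bounds then follow from the Alexandrov–Fenchel inequality and from a dimension-free converse that we prove for complex norms.

Some earlier results are related. For $m=2$, the dual of the exact representation problem is a planar Fermat–Weber problem. Drezner and Simchi-Levi [7] found that the solution of such a problem falls on one of $n$ random demand points with probability of order $1/n$. Peak-limited precoders with random channels have been studied by the replica method when $n$ is proportional to $m$ [8]. Hu and Lu [9] proved a Poisson limit for a different quantity, the number of errors of the real box-relaxation decoder. Our identity plays, for sums of discs [10], the role of Shephard's tiling of zonotopes [11].

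Section II fixes the notations. Section III states the results for arbitrary dictionaries, and Section IV treats Gaussian models. Section V concludes. Proofs are gathered in the appendices.

## II. Notations

We identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $\langle\mathbf a,\mathbf b\rangle=\operatorname{Re}(\mathbf a^{\mathsf H}\mathbf b)$ and unit ball $\mathcal B$. The closed unit disc is $\mathbb D$, the imaginary unit is $\mathrm j$, and $\operatorname{sign}(z)=z/|z|$. The atoms $\mathbf a_i$ are the columns of $\mathbf A$. For an index set $\mathcal S$ with complement $\bar{\mathcal S}$, we write $\mathbf A_{\mathcal S}$ and $\mathbf x_{\mathcal S}$ for the restrictions to $\mathcal S$. The volume of a projected body is taken in the subspace onto which it is projected.

The mixed volume of $2m$ compact convex sets is denoted by $\mathsf V$. It is symmetric, nonnegative and linear in each argument, and $\mathsf V(\mathcal K,\dots,\mathcal K)=\operatorname{vol}(\mathcal K)$. We refer to [12] for mixed volumes and the classical inequalities of convex geometry.

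## III. Counting the atoms that escape squeezing

### A. Working hypotheses

We assume throughout that $n\ge m\ge2$, that $\mathbf y\ne\mathbf 0$, and that any $m$ columns of $\mathbf A\in\mathbb C^{m\times n}$ are linearly independent.

It is convenient to index the solutions of (1) by the ratio $\rho\ge0$ of residual norm to peak amplitude. Let
$$
w(\mathbf y)=\min\{w:\ \|\mathbf x\|_\infty\le w,\ \|\mathbf y-\mathbf A\mathbf x\|_2\le\rho w\ \text{ for some }\mathbf x\}. \tag{2}
$$
This is the norm whose unit ball is
$$
\mathcal K=\mathcal D_0+\mathcal D_1+\dots+\mathcal D_n,\qquad \mathcal D_0=\rho\mathcal B,\quad \mathcal D_i=\mathbf a_i\mathbb D .
$$
The support function of $\mathcal K$ is $h(\mathbf u)=\rho\|\mathbf u\|_2+\|\mathbf A^{\mathsf H}\mathbf u\|_1$.

Call $\mathbf u\neq\mathbf 0$ a *normal at $\mathbf y$* if $\langle\mathbf u,\mathbf y\rangle=w(\mathbf y)h(\mathbf u)$. A normal always exists. If $\mathbf x^\star$ solves (2), each term in the decomposition of $\mathbf y$ into residual and atoms must maximize its inner product with $\mathbf u$. With $w=w(\mathbf y)$, this reads
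$$
\mathbf y-\mathbf A\mathbf x^\star=\rho w\frac{\mathbf u}{\|\mathbf u\|_2},\qquad
\mathbf x^\star(i)=w\operatorname{sign}(\mathbf a_i^{\mathsf H}\mathbf u)\ \text{ if }\mathbf a_i^{\mathsf H}\mathbf u\ne0. \tag{3}
$$
At most $m-1$ atoms are orthogonal to $\mathbf u$, and they are independent. Hence $\mathbf x^\star$ is unique and $\|\mathbf x^\star\|_\infty=w$. These facts also hold for $m=1$.

For $\rho>0$, relations (3) are the optimality conditions of (1), with dual solution $\mathbf u^\star=\mathbf y-\mathbf A\mathbf x^\star$ and $\lambda=\|\mathbf A^{\mathsf H}\mathbf u^\star\|_1$. Conversely, for $0<\lambda<\lambda_{\max}=\|\mathbf A^{\mathsf H}\mathbf y\|_1$, the solution of (1) solves (2) with $\rho=\|\mathbf u^\star\|_2/\|\mathbf x^\star\|_\infty$. The value $\rho=0$ gives the exact representation of smallest peak.

We fix $\rho$ and study
$$
\mathcal U=\{i:\ |\mathbf x^\star(i)|<\|\mathbf x^\star\|_\infty\},\qquad N=\operatorname{card}(\mathcal U).
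$$

### B. Safe squeezing with complex atoms

Let $\rho>0$. A sphere with center $\mathbf c$ and radius $r$ is *safe* if $\|\mathbf u^\star-\mathbf c\|_2\le r$. By (3), the test of [1] remains valid:
$$
|\mathbf a_i^{\mathsf H}\mathbf c|>r\|\mathbf a_i\|_2\ \Longrightarrow\ i\notin\mathcal U. \tag{4}
$$
It now fixes the modulus of a coefficient and leaves its phase to be found.

An atom passes the test as soon as $2r\|\mathbf a_i\|_2<|\mathbf a_i^{\mathsf H}\mathbf u^\star|$. When the radii tend to zero, as for the GAP spheres [13] of a convergent algorithm, the atoms that never pass are therefore those orthogonal to $\mathbf u^\star$. The following lemma describes when this happens.

Fix a set $\mathcal S$ of $k$ indices, $1\le k\le m-1$, and let $\boldsymbol\Pi$ project orthogonally onto $\operatorname{span}(\mathbf A_{\mathcal S})^\perp$. Any $m-k$ columns of $\boldsymbol\Pi\mathbf A_{\bar{\mathcal S}}$ are independent. If $\boldsymbol\Pi\mathbf y\neq\mathbf 0$, let $(\mathbf x',w')$ solve (2) for this dictionary and the observation $\boldsymbol\Pi\mathbf y$. Define $\boldsymbol\xi\in\mathbb C^k$ by
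$$
\mathbf A_{\mathcal S}\boldsymbol\xi=(\mathbf I-\boldsymbol\Pi)(\mathbf y-\mathbf A_{\bar{\mathcal S}}\mathbf x'). \tag{5}
$$

**Lemma 1.** *We have $w'\le w(\mathbf y)$. Some normal at $\mathbf y$ is orthogonal to all atoms of $\mathcal S$ if and only if $\|\boldsymbol\xi\|_\infty\le w'$. In that case $w(\mathbf y)=w'$, $\mathbf x^\star_{\mathcal S}=\boldsymbol\xi$ and $\mathbf x^\star_{\bar{\mathcal S}}=\mathbf x'$. In particular,*
$$
\mathcal S\subseteq\mathcal U\iff\|\boldsymbol\xi\|_\infty<w'.
$$

The proof is in Appendix A. For $\mathcal S=\{i\}$, the borderline case $|\xi|=w'$ is a circle in each complex line parallel to $\mathbf a_i$, so it has measure zero. Thus, for $\rho>0$ and almost every $\mathbf y$, the set $\mathcal U$ is exactly the set of atoms that escape squeezing.

### C. Unsaturated entries as shared birthdays

In the rest of Section III, $\mathbf y$ is uniform on $\mathcal K$, the set of observations representable with unit peak. Since $\mathcal U$ is invariant under scaling of $\mathbf y$, any density depending only on $w(\mathbf y)$ gives the same results.

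There is a reason to tie the law of $\mathbf y$ to the dictionary. For $\rho=0$, the pairs $(\mathbf A,\mathbf y)$ and $(\mathbf T\mathbf A,\mathbf T\mathbf y)$ have the same solution for every invertible $\mathbf T$. The uniform law on $\mathcal K$ respects this invariance.

Define random "birthdays" $X_1,\dots,X_{2m}\in\{0,\dots,n\}$ by
$$
\mathbb P(X_1=i_1,\dots,X_{2m}=i_{2m})=\frac{\mathsf V(\mathcal D_{i_1},\dots,\mathcal D_{i_{2m}})}{\operatorname{vol}(\mathcal K)}. \tag{6}
$$
This is an exchangeable probability distribution. No value $i\ge1$ occurs three times, because $\mathcal D_i$ has real dimension two.

**Theorem 1 (Birthday representation).** *The set $\mathcal U$ has the same distribution as the set of values $i\ge1$ occurring twice among $X_1,\dots,X_{2m-1}$. Given $\mathcal U$, the ratios $\mathbf x^\star(i)/\|\mathbf x^\star\|_\infty$, $i\in\mathcal U$, are independent and uniform on $\mathbb D$.*

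The proof is in Appendix A. The probability of birthday $i\ge1$ is
$$
p_i=\frac{\mathsf V(\mathcal D_i,\mathcal K,\dots,\mathcal K)}{\operatorname{vol}(\mathcal K)}=\mathbb E\,\frac{|\mathbf a_i^{\mathsf H}\mathbf u|}{h(\mathbf u)},
$$
where $\mathbf u$ is a normal at $\mathbf y$. The second equality is the surface-integral formula for this mixed volume. We have $\sum_{i\geq1}p_i\le1$, with equality when $\rho=0$.

### D. The birthday law

The variables in (6) are dependent. Our main result says that their coincidences nevertheless occur at the same rate as for independent birthdays, up to an absolute constant.

**Theorem 2 (Birthday law).** *Let $\mu=\mathbb EN$. For every dictionary satisfying the working hypotheses and every $\rho\ge0$:*

*(a) For each atom,*
$$
\tfrac1{18}\,m(m-1)\,p_i^2\ \le\ \mathbb P(i\in\mathcal U)\ \le\ \binom{2m-1}{2}p_i^2 .
$$

*(b) We have $\operatorname{Var}N\le2\mu$ and $1-\mu\le\mathbb P(N=0)\le e^{-\mu/6}$.*

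*(c) If $\rho=0$, then*
$$
\mu\ge\frac4{\pi e}\,\frac{m(m-1)}n .
$$

The proof is in Appendix B. No conditioning or incoherence assumption is involved. The upper bound in (a) is the expected number of pairs born on day $i$ among $2m-1$ independent people. The lower bound rests on the following inequality.

**Lemma 2.** *Let $\mathcal C\subset\mathbb C^m$ be a convex body with $e^{\mathrm j\phi}\mathcal C=\mathcal C$ for all real $\phi$, and let $\mathbf a\ne\mathbf 0$. Write $\operatorname{vol}(\mathcal C+t\,\mathbf a\mathbb D)=v_0+v_1t+v_2t^2$ for $t\geq0$. Then*
$$
v_1^2\le72\,v_0v_2 .
$$

The Alexandrov–Fenchel inequality gives $v_1^2\ge2v_0v_2$, so Lemma 2 reverses it with a loss independent of the dimension. Phase invariance is essential: the inequality fails for boxes that are thin in the direction $\mathbf a$ and long in the direction $\mathrm j\mathbf a$.

Parts (b) and (c) also limit dictionary design. For $\rho=0$, every dictionary in general position satisfies
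$$
\mathbb P(N=0)\le\exp\Big(-\frac{m(m-1)}{13\,n}\Big).
$$

### E. Fourier dictionaries

Let $\mathbf A$ consist of $m$ rows of the $n$-point Fourier matrix. The working hypotheses hold if the rows are consecutive (Vandermonde determinants), and for arbitrary rows if $n$ is prime (Chebotarev's theorem). A diagonal unitary matrix permutes the atoms cyclically, so $p_1=\dots=p_n\le1/n$. For $\rho=0$, Theorem 2 gives
$$
0.46\,\frac{m(m-1)}n\ \le\ \mathbb EN\ \le\ 2\,\frac{m(m-1)}n , \tag{7}
$$
and the upper bound holds for every $\rho$. The exact representation thus has a constant envelope with probability tending to one if $n/m^2\to\infty$, and to zero if $n/m^2\to0$. For $m=64$ and $n=1024$, the mean of $N$ lies between $1.8$ and $7.9$, against the worst-case count of $63$.

The peak-to-average power ratio is $\mathrm{PAPR}=n\|\mathbf x^\star\|_\infty^2/\|\mathbf x^\star\|_2^2$. The second part of Theorem 1 gives
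$$
\mathbb E\big[\mathrm{PAPR}^{-1}\big]=1-\frac{\mu}{2n}\ \ge\ 1-\frac{m^2}{n^2}.
$$
The worst-case guarantee of [4] is $\mathrm{PAPR}^{-1}\ge1-(m-1)/n$. The average loss is therefore quadratic in $m/n$, and by (7) this order is exact for $\rho=0$.

## IV. Gaussian models

The experiments of [1] use Gaussian observations, to which we now turn. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. The results of this section are proved in Appendix C.

### A. Deterministic dictionaries

**Theorem 3.** *Let $\mathbf y$ be standard complex Gaussian. For every $\rho\ge0$,*
$$
\mathbb P(i\in\mathcal U)\le\|\mathbf a_i\|_2^2\ \mathbb E\|\mathbf x^\star\|_\infty^2 .
$$
*If the atoms have unit norm and $\mathbf A\mathbf A^{\mathsf H}=\frac nm\mathbf I$, then*
$$
\mathbb EN\le\big(1+\sqrt{\log m}\big)^2\,\frac{m^2}{n}.
$$

The upper bound in (7) thus survives the change of distribution up to a logarithm, and extends to all unit-norm tight frames in general position.

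### B. Gaussian dictionaries

Now let $\mathbf A$ have independent standard complex Gaussian entries, and let $\mathbf y\neq\mathbf 0$ be any observation independent of $\mathbf A$. Put $\beta=\sqrt\pi/2$.

**Theorem 4 (Poisson limit).** *Fix $\tau\in[0,1)$ and let*
$$
\rho=\frac{\tau}{1-\tau}\,\beta n,\qquad \Lambda=\frac4\pi(1-\tau)^2\,\frac{m^2}n .
$$
*Suppose that $m\to\infty$ and $n/m\to\infty$. Then $\lambda/\lambda_{\max}\to\tau$ in probability, and for every fixed $k\geq1$,*
$$
\mathbb E\big[N(N-1)\cdots(N-k+1)\big]=(1+o(1))\Lambda^k .
$$
*Consequently, if $\Lambda\to\Lambda_0<\infty$, then $N$ converges in distribution to a Poisson variable of mean $\Lambda_0$. If $\Lambda\to\infty$, then $N/\Lambda\to1$ in probability.*

For $\tau>0$, dynamic squeezing therefore certifies all $n$ entries after finitely many iterations with probability $e^{-\Lambda}+o(1)$.

### C. Spheres of positive radius

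In the same model, let $N_\eta$ count the atoms that fail test (4) for at least one safe sphere of radius at most $\eta\|\mathbf u^\star\|_2$.

**Theorem 5.** *There are absolute constants $C,c>0$ such that, for $n\ge Cm$, $\rho>0$ and $\eta\ge0$,*
$$
\mathbb EN_\eta\le nm\Big(2\eta+\frac{3\sqrt m}{\rho}\Big)^2+2ne^{-cn}.
$$

With $\rho$ as in Theorem 4 and $\tau>0$ fixed, the bound is $O(nm\eta^2+m^2/n)$. The squared radius of the GAP sphere is twice the duality gap. Hence the bound decreases linearly with the gap until it reaches the birthday level.

## V. Conclusions

With complex dictionaries, the atoms that escape safe squeezing are the coincidences of a birthday problem whose probabilities are mixed volumes. Under the uniform law on $\mathcal K$, their expected number is of order $m^2\sum_ip_i^2$ for every dictionary in general position. Complete saturation appears at $n\asymp m^2$ for Fourier and Gaussian dictionaries. We have not determined the best constants in Theorem 2, nor whether a Poisson limit holds for all balanced dictionaries.

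## Appendix A: Proof of the birthday representation

Write $E=\operatorname{span}(\mathbf A_{\mathcal S})$ and $\Delta=\det(\mathbf A_{\mathcal S}^{\mathsf H}\mathbf A_{\mathcal S})$. The polydisc $\mathbf A_{\mathcal S}\mathbb D^k$ has volume $\pi^k\Delta$ in $E$.

### A. Proof of Lemma 1

The unit ball of the projected problem is $\boldsymbol\Pi\mathcal K$, whose support function is the restriction of $h$ to $E^\perp$. In particular, $w'\le w(\mathbf y)$.

Suppose $\|\boldsymbol\xi\|_\infty\le w'$. By (5), the vector $(\boldsymbol\xi,\mathbf x')$ has residual $\boldsymbol\Pi(\mathbf y-\mathbf A_{\bar{\mathcal S}}\mathbf x')$, so it is feasible in (2) at level $w'$. It is therefore the solution, and $w(\mathbf y)=w'$. Any normal of the projected problem is then a normal at $\mathbf y$ lying in $E^\perp$.

Conversely, let $\mathbf u\in E^\perp$ be a normal at $\mathbf y$. Then
$$
w(\mathbf y)h(\mathbf u)=\langle\mathbf u,\boldsymbol\Pi\mathbf y\rangle\le w'h(\mathbf u),
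$$
so $w(\mathbf y)=w'$. The vector $\mathbf x^\star_{\bar{\mathcal S}}$ is feasible for the projected problem at this level, and hence equals $\mathbf x'$. By (3), the residual lies in $E^\perp$. Thus $\mathbf x^\star_{\mathcal S}=\boldsymbol\xi$ and $\|\boldsymbol\xi\|_\infty\le w'$.

The last assertion follows because, by (3), $\mathcal S\subseteq\mathcal U$ forces every normal into $E^\perp$. ∎

### B. Proof of Theorem 1

The law of a random subset is determined by its inclusion probabilities. Both random sets in the theorem have at most $m-1$ elements, so it suffices to consider $\operatorname{card}(\mathcal S)=k\in\{1,\dots,m-1\}$.

Fix a nonzero $\mathbf y'\in\boldsymbol\Pi\mathcal K$. By Lemma 1, the points $\mathbf y\in\mathcal K$ with $\boldsymbol\Pi\mathbf y=\mathbf y'$ and $\mathcal S\subseteq\mathcal U$ form a translate of the relative interior of $w'(\mathbf y')\mathbf A_{\mathcal S}\mathbb D^k$. Since $w'$ is the gauge of $\boldsymbol\Pi\mathcal K$ in real dimension $2(m-k)$,
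$$
\mathbb P(\mathcal S\subseteq\mathcal U)=\frac{\pi^k\Delta}{\operatorname{vol}(\mathcal K)}\int_{\boldsymbol\Pi\mathcal K}w'(\mathbf y')^{2k}\,d\mathbf y'
=\frac{m-k}{m}\cdot\frac{\pi^k\Delta\operatorname{vol}(\boldsymbol\Pi\mathcal K)}{\operatorname{vol}(\mathcal K)}. \tag{8}
$$

Let $d_i$ count the occurrences of $i$ in $X_1,\dots,X_{2m}$, and put $V(\mathbf t)=\operatorname{vol}(\sum_{i=0}^nt_i\mathcal D_i)$. By (6), $\mathbb E\prod_it_i^{d_i}=V(\mathbf t)/\operatorname{vol}(\mathcal K)$. Set $t_i=t$ on $\mathcal S$ and $t_i=1$ elsewhere. As $d_i\le2$ on $\mathcal S$,
$$
\mathbb P(d_i=2\ \ \forall i\in\mathcal S)=\lim_{t\to\infty}\frac{V(\mathbf t)}{t^{2k}\operatorname{vol}(\mathcal K)}=\frac{\pi^k\Delta\operatorname{vol}(\boldsymbol\Pi\mathcal K)}{\operatorname{vol}(\mathcal K)}.
$$
To evaluate the limit, contract $E$ by the factor $1/t$. The body then converges to $\mathbf A_{\mathcal S}\mathbb D^k\times\boldsymbol\Pi\mathcal K$.

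Given this event, exchangeability shows that $X_{2m}\notin\mathcal S$ with probability $1-2k/(2m)$. So all elements of $\mathcal S$ occur twice among the first $2m-1$ birthdays with probability (8).

Finally, given $\mathcal S\subseteq\mathcal U$ and $\mathbf y'$, the vector $\boldsymbol\xi/w'$ is uniform on $\mathbb D^k$. Whether $\mathcal U=\mathcal S$ is then decided by $\mathbf x'$, which depends only on $\mathbf y'$. This proves the second assertion. ∎

## Appendix B: Proof of the birthday law

### A. Proof of Lemma 2

The inequality is invariant under unitary maps and scaling of $\mathbf a$, so let $\mathbf a$ be the first basis vector. Let $\mathcal C'$ be the projection of $\mathcal C$ onto the last $m-1$ coordinates. For $\mathbf z\in\mathcal C'$, consider the planar fiber $F_{\mathbf z}=\{\zeta:(\zeta,\mathbf z)\in\mathcal C\}$. Steiner's formula in each fiber gives
$$
v_0=\int_{\mathcal C'}\operatorname{area}(F_{\mathbf z})\,d\mathbf z,\qquad v_1=\int_{\mathcal C'}\operatorname{per}(F_{\mathbf z})\,d\mathbf z,\qquad v_2=\pi\operatorname{vol}(\mathcal C').
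$$

For $l=0,1,2,3$, let $L_l(\mathbf z)$ be the largest length of a segment in $F_{\mathbf z}$ whose direction, modulo $\pi$, is within $\pi/8$ of $l\pi/4$. Set $L_l=0$ outside $\mathcal C'$. These functions are upper semicontinuous. Since $F_{e^{\mathrm j\phi}\mathbf z}=e^{\mathrm j\phi}F_{\mathbf z}$, the four integrals $\int L_l^2$ have a common value $J$.

For $\mathbf z,\mathbf z'\in\mathcal C'$, convexity gives $F_{(\mathbf z+\mathbf z')/2}\supseteq\frac12(F_{\mathbf z}+F_{\mathbf z'})$. This set contains a parallelogram with sides $L_0(\mathbf z)/2$ and $L_2(\mathbf z')/2$, and with angle between $\pi/4$ and $3\pi/4$. Hence
$$
4\sqrt2\,\operatorname{area}\big(F_{(\mathbf z+\mathbf z')/2}\big)\ge L_0(\mathbf z)L_2(\mathbf z').
$$
The Prékopa–Leindler inequality, applied to $L_0^2$ and $L_2^2$, yields $4\sqrt2\,v_0\ge J$.

The perimeter of a planar convex set is at most $\pi$ times its diameter, and the diameter of $F_{\mathbf z}$ is $\max_lL_l(\mathbf z)$. By Cauchy–Schwarz,
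$$
v_1^2\le\pi^2\operatorname{vol}(\mathcal C')\cdot4J\le16\sqrt2\,\pi\,v_0v_2\le72\,v_0v_2. \qquad∎
$$

### B. Proof of Theorem 2(a)

No value $i\geq1$ occurs three times, so Theorem 1 gives
$$
\mathbb P(i\in\mathcal U)=\binom{2m-1}2\frac{\mathsf V(\mathcal D_i,\mathcal D_i,\mathcal K,\dots,\mathcal K)}{\operatorname{vol}(\mathcal K)}.
$$
The upper bound follows from the Alexandrov–Fenchel inequality
$$
\mathsf V(\mathcal D_i,\mathcal D_i,\mathcal K,\dots,\mathcal K)\operatorname{vol}(\mathcal K)\le\mathsf V(\mathcal D_i,\mathcal K,\dots,\mathcal K)^2 .
$$

For the lower bound, apply Lemma 2 to $\mathcal K$ and $\mathbf a_i$. Here $v_1=2mp_iv_0$, and (8) gives
$$
\mathbb P(i\in\mathcal U)=\frac{m-1}m\,\frac{v_2}{v_0}\ge\frac{m-1}m\,\frac{(2mp_i)^2}{72}. \qquad∎
$$

### C. Proof of Theorem 2(b)

We use two groups of published results.

1. Volume polynomials of Minkowski sums of compact convex sets are Lorentzian. Lorentzian polynomials remain so under nonnegative directional derivatives, nonnegative linear substitutions, and extraction of the multi-affine part. They coincide with the homogeneous strongly log-concave polynomials [14].

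2. Let $T$ be a random $q$-element subset of a finite set, with strongly log-concave generating polynomial. Delete a uniform element of $T$, and draw $T'$ from the law of $T$ conditioned on containing the remaining elements. The pair $(T,T')$ is exchangeable. By [15] and [16], respectively,
$$
\operatorname{Var}f\le\frac q2\,\mathbb E(f-f')^2,\qquad
\operatorname{Ent}f\le\frac q2\,\mathbb E\big[(f-f')(\log f-\log f')\big]. \tag{9}
$$
Here $f=f(T)$ and $f'=f(T')$. In the second inequality, $f>0$ and $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

Take $q=2m-1$. The generating polynomial of $X_1,\dots,X_q$ is proportional to $\sum_i\partial_iV$, so it is Lorentzian. To obtain a random set, attach to each birthday an independent uniform tag in $\{1,\dots,M\}$, and condition on the $q$ tagged birthdays being distinct. On the polynomial, this is a nonnegative substitution followed by extraction of the multi-affine part. Thus (9) applies to the resulting set $T$.

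As $M\to\infty$, the conditioning event has probability tending to one. By Theorem 1, it suffices to prove the bounds when $N$ counts the values $i\ge1$ occurring twice in $T$ and $\mu$ is its mean. Let $N'$ be the same count for $T'$.

We have $|N-N'|\le1$. The count can decrease only if the deleted element belongs to one of the $N$ pairs, so
$$
\mathbb P(N'=N-1\mid T)\le2N/q .
$$
By exchangeability and (9), $\operatorname{Var}N\le q\,\mathbb P(N'=N-1)\le2\mu$.

For the tail, we follow the entropy method for self-bounding functions [17]. With $f=e^{-\theta N}$ and $\theta>0$, the same reasoning gives
$$
\operatorname{Ent}f\le2\theta(e^\theta-1)\,\mathbb E[Nf].
$$
Let $\psi(\theta)=-\log\mathbb Ee^{-\theta N}$. We may assume $\mu>0$, so that $\psi>0$. Since $\operatorname{Ent}f/\mathbb Ef=\psi-\theta\psi'$, we obtain $\psi\le\theta(2e^\theta-1)\psi'$. Therefore
$$
\Big(\log\frac{\psi}{\theta}\Big)'\ge-\frac{2(e^\theta-1)}{\theta(2e^\theta-1)}\ge-2 .
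$$
As $\psi(\theta)/\theta\to\mu$ when $\theta\to0$, it follows that $\psi(1/2)\ge\mu/(2e)\ge\mu/6$. Hence $\mathbb P(N=0)\le e^{-\psi(1/2)}\le e^{-\mu/6}$. The lower bound $1-\mu$ is Markov's inequality. ∎

### D. Proof of Theorem 2(c)

We use the position of Lewis [18] and the projection inequality of Ball [19]. Choose $\mathbf T$ minimizing $\sum_i\|\mathbf T\mathbf a_i\|_2$ subject to $|\det\mathbf T|=1$. For $\rho=0$, replacing $\mathbf A$ by a multiple of $\mathbf T\mathbf A$ does not change the law of $\mathcal U$. By stationarity of $\mathbf T$, we may thus assume
$$
\sum_i\frac{\mathbf a_i\mathbf a_i^{\mathsf H}}{c_i}=\mathbf I,\qquad c_i=\|\mathbf a_i\|_2,\qquad\sum_ic_i=m .
$$

The projectors $\boldsymbol\Pi_i$ onto the complex hyperplanes $\mathbf a_i^\perp$ then satisfy $\sum_ic_i\boldsymbol\Pi_i=(m-1)\mathbf I$. The geometric Brascamp–Lieb inequality [20] states that $\int\prod_if_i(\boldsymbol\Pi_i\mathbf y)^{b_i}d\mathbf y\le\prod_i(\int f_i)^{b_i}$ whenever $f_i\geq0$, $b_i>0$ and $\sum_ib_i\boldsymbol\Pi_i=\mathbf I$. For the indicators of the sets $\boldsymbol\Pi_i\mathcal K$, it gives
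$$
\operatorname{vol}(\mathcal K)^{m-1}\le\prod_i\operatorname{vol}(\boldsymbol\Pi_i\mathcal K)^{c_i}.
$$
Convexity of $t\log t$ gives $\prod_ic_i^{c_i/m}\ge m/n$. Combining these facts with (8) and the weighted arithmetic–geometric mean inequality,
$$
\mu=\pi(m-1)\sum_i\frac{c_i}m\cdot\frac{c_i\operatorname{vol}(\boldsymbol\Pi_i\mathcal K)}{\operatorname{vol}(\mathcal K)}\ \ge\ \frac{\pi\,m(m-1)}{n\operatorname{vol}(\mathcal K)^{1/m}}. \tag{10}
$$

Urysohn's inequality gives $\operatorname{vol}(\mathcal K)\le\pi^mR^{2m}/m!$, where $R$ is the mean of $h$ on the unit sphere:
$$
R=m\,\frac{\sqrt\pi}2\,\frac{\Gamma(m)}{\Gamma(m+\frac12)}.
$$
By log-convexity of $\Gamma$,
$$
R^2\le\frac\pi4\,\frac{m^2}{m-1/2}\le\frac\pi4\,me^{1/m}.
$$
Since $m!\ge e(m/e)^m$, we get $\operatorname{vol}(\mathcal K)^{1/m}\le\pi^2e/4$. Substitution in (10) completes the proof. ∎

## Appendix C: Proof of the results in Section IV

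### A. Proof of Theorem 3

Apply Lemma 1 with $\mathcal S=\{i\}$ and condition on $\boldsymbol\Pi\mathbf y$. The event $i\in\mathcal U$ requires a standard complex Gaussian variable to lie in a disc of radius $w'\|\mathbf a_i\|_2$. Its density is at most $1/\pi$, so the conditional probability is at most $w'^2\|\mathbf a_i\|_2^2$. The first claim follows from $w'\le w(\mathbf y)$.

For a unit-norm tight frame, every $\mathbf v$ equals $\frac mn\mathbf A\mathbf A^{\mathsf H}\mathbf v$, so $w(\mathbf v)\le\frac mn\|\mathbf v\|_2$. Clip the entries of $\mathbf A^{\mathsf H}\mathbf y$ at modulus $t=\sqrt{\log m}$, and let $\mathbf e$ be the part removed. Each entry is standard complex Gaussian and $(|g|-t)_+^2\le(|g|^2-t^2)_+$, so $\mathbb E\|\mathbf e\|_2^2\le ne^{-t^2}=n/m$. The vector $\mathbf v=\frac mn\mathbf A\mathbf e$ therefore has $\mathbb E\|\mathbf v\|_2^2\le1$, and
$$
w(\mathbf y)\le w(\mathbf y-\mathbf v)+w(\mathbf v)\le\frac mn\big(t+\|\mathbf v\|_2\big).
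$$
Thus $\mathbb Ew(\mathbf y)^2\le(m/n)^2(t+1)^2$, and we sum over the atoms. ∎

### B. Proof of Theorem 4

We use a standard consequence of Gaussian concentration and a net argument [21]. For each $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ such that, if $n\ge C_\varepsilon m$, then with probability at least $1-2e^{-c_\varepsilon n}$,
$$
(\beta-\varepsilon)n\|\mathbf u\|_2\le\|\mathbf A^{\mathsf H}\mathbf u\|_1\le(\beta+\varepsilon)n\|\mathbf u\|_2\quad\text{for all }\mathbf u. \tag{11}
$$
On this event, $\mathcal K$ lies between the balls of radii $\rho+(\beta\pm\varepsilon)n$. For small $\varepsilon$, this gives
$$
w(\mathbf y)=(1+O(\varepsilon))\,\frac{\|\mathbf y\|_2}{\rho+\beta n}. \tag{12}
$$
Since $\|\mathbf u^\star\|_2=\rho w(\mathbf y)$, relations (11) and (12) show that $\lambda/\lambda_{\max}\to\rho/(\rho+\beta n)=\tau$.

By unitary invariance and homogeneity, the law of $\mathcal U$ does not depend on $\mathbf y$. We may therefore take $\mathbf y$ standard complex Gaussian.

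Let $\mathcal S=\{1,\dots,k\}$, and condition on $\mathbf A_{\mathcal S}$, $\boldsymbol\Pi\mathbf A_{\bar{\mathcal S}}$ and $\boldsymbol\Pi\mathbf y$. These determine $\mathbf x'$ and $w'$, while the components of $\mathbf y$ and $\mathbf A_{\bar{\mathcal S}}$ in $E$ remain independent standard Gaussians. The right-hand side of (5) is thus a centered complex Gaussian vector in $E$ with covariance $\sigma^2\mathbf I$, where
$$
1\le\sigma^2=1+\|\mathbf x'\|_2^2\le1+nw'^2 .
$$
Let $Q$ be the conditional probability of $\mathcal S\subseteq\mathcal U$. Bounding the Gaussian density on $w'\mathbf A_{\mathcal S}\mathbb D^k$ gives
$$
\sigma^{-2k}\exp\!\big(-k\|\mathbf A_{\mathcal S}\|_{\mathrm{op}}^2w'^2\big)\,\Delta w'^{2k}\ \le\ Q\ \le\ \Delta w'^{2k}. \tag{13}
$$

Given $\mathbf A_{\mathcal S}$, the projected problem is Gaussian with dimensions $m-k$ and $n-k$, so (12) applies to it for large $n$. Put $\bar w=\sqrt m/(\rho+\beta n)$, so that $nm\bar w^2=\Lambda$. In probability,
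$$
w'/\bar w\to1,\qquad \Delta/m^k\to1,\qquad nw'^2\to0,\qquad\|\mathbf A_{\mathcal S}\|_{\mathrm{op}}^2w'^2\to0 .
$$
By (13) and Fatou's lemma, $\liminf\mathbb EQ/(m\bar w^2)^k\ge1$.

For the reverse bound, use (13) on the event (11) for the projected dictionary, and $Q\le1$ on its complement. Since $\mathbb E[\Delta\|\boldsymbol\Pi\mathbf y\|_2^{2k}]=(1+o(1))m^{2k}$,
$$
\mathbb EQ\le\big(1+O_k(\varepsilon)+o(1)\big)(m\bar w^2)^k+2e^{-c_\varepsilon(n-k)} .
$$
The last term is negligible, because $m\bar w^2\ge(1-\tau)^2/n^2$. As $\varepsilon$ is arbitrary, $\mathbb EQ=(1+o(1))(m\bar w^2)^k$.

The atoms are exchangeable, so the $k$th factorial moment of $N$ is $n(n-1)\cdots(n-k+1)\,\mathbb EQ=(1+o(1))\Lambda^k$. The Poisson limit follows by the method of moments. When $\Lambda\to\infty$, the cases $k=1,2$ give $\operatorname{Var}N=o(\Lambda^2)$, and Chebyshev's inequality concludes. ∎

### C. Proof of Theorem 5

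Fix $i$, and let $\mathcal K_i=\rho\mathcal B+\mathcal Z_i$ with $\mathcal Z_i=\sum_{l\ne0,i}\mathcal D_l$. Apply (11) to the other $n-1$ atoms with $\varepsilon=\beta/3$. With probability at least $1-2e^{-cn}$, we then have $R\mathcal B\subseteq\mathcal K_i\subseteq2R\mathcal B$ for some $R>0$. We work on this event.

The unit normal of $\mathcal K_i$ at a boundary point $\mathbf z$ is $(\mathbf z-\operatorname{proj}_{\mathcal Z_i}\mathbf z)/\rho$, which is $1/\rho$-Lipschitz in $\mathbf z$. Let $\|\cdot\|_{\mathcal K_i}$ be the gauge of $\mathcal K_i$, and set
$$
\mathbf z_0=\frac{\mathbf y}{w(\mathbf y)},\qquad \mathbf z_1=\mathbf z_0-\frac{\mathbf x^\star(i)}{w(\mathbf y)}\,\mathbf a_i,\qquad \mathbf z_2=\frac{\mathbf y}{\|\mathbf y\|_{\mathcal K_i}} .
$$
By (3), $\mathbf z_1$ is a boundary point of $\mathcal K_i$ with unit normal $\hat{\mathbf u}=\mathbf u^\star/\|\mathbf u^\star\|_2$. The unit normal $\mathbf v$ at $\mathbf z_2$ is independent of $\mathbf a_i$.

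We have $1\le\|\mathbf z_0\|_{\mathcal K_i}\le1+\|\mathbf a_i\|_2/R$ and $\|\mathbf z_2\|_2\le2R$, so $\|\mathbf z_0-\mathbf z_2\|_2\le2\|\mathbf a_i\|_2$. Hence $\|\mathbf z_1-\mathbf z_2\|_2\le3\|\mathbf a_i\|_2$, and
$$
\|\hat{\mathbf u}-\mathbf v\|_2\le3\|\mathbf a_i\|_2/\rho .
$$

If atom $i$ is counted by $N_\eta$, then $|\mathbf a_i^{\mathsf H}\hat{\mathbf u}|\le2\eta\|\mathbf a_i\|_2$. It follows that
$$
\frac{|\mathbf a_i^{\mathsf H}\mathbf v|}{\|\mathbf a_i\|_2}\le2\eta+\frac{3\|\mathbf a_i\|_2}{\rho}. \tag{14}
$$
The square of the left-hand side has the $\mathrm{Beta}(1,m-1)$ law and is independent of $\|\mathbf a_i\|_2$. It is at most $s$ with probability at most $ms$. Since $\mathbb E\|\mathbf a_i\|_2^2=m$, event (14) has probability at most $m(2\eta+3\sqrt m/\rho)^2$. Adding the exceptional probability and summing over $i$ proves the theorem. ∎
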